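\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\AC}[1]{\textup{(AC$_{#1}$)}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{The least number of games in the average convexity axiom for the Shapley-Shubik power index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Kurz, Moyouwou, and Touyem characterized the Shapley-Shubik index for $(j,k)$ simple games by efficiency, symmetry, the null
  player property, and average convexity. The last axiom concerns relations among arbitrarily many games. We determine, for all
  $j,k\ge 2$ and every number $n\ge 2$ of players, how far the number of games in these relations can be reduced. Four games always
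  suffice. Three suffice except for ordinary simple games with $n\ge 4$ and for games with abstention, i.e., $(3,2)$ simple games,
  with $n\ge 3$. Two suffice only if $n=j=k=2$. For games with abstention the three-game axiom leaves a space of indices whose
  dimension is doubly exponential in $n$. For simple games we describe exactly the games at which it still determines the index.

  \vskip 3mm

  \noindent {\it Math. Subj. Class.}: Primary 91B12; Secondary 91A12.

  \noindent {\it JEL Class.}: C71, D71.
\end{abstract}

\section{Introduction}
\label{sec_introduction}

The Shapley-Shubik index \cite{shapley1954} measures voting power by the Shapley value \cite{shapley1953} of a simple game. Dubey
\cite{dubey1975} characterized it by efficiency, symmetry, the null player property, and the transfer axiom, which links the power
distributions of four games. Committees with $j$ voting options and $k$ possible outcomes are modeled by the $(j,k)$ simple games of
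\cite{freixas2003}. The case $(j,k)=(3,2)$ is voting with abstention, see also \cite{felsenthal1998}. Freixas extended the index to
these games in \cite{freixas2005} and gave an axiomatization in \cite{freixas2019}. We denote his index by $\Phi$.

For $j\ge 3$ Dubey's axioms no longer single out $\Phi$. Kurz, Moyouwou, and Touyem \cite{kmt} attach to every $(j,k)$ simple game a TU
game, its average game, and replace transfer by \emph{average convexity}: each equality between two convex combinations of average games
has to carry over to the power distributions. The formal axiom puts no bound on the number of games involved, and the proof in \cite{kmt}
applies it to as many as $2^n$ games at once. The motivation that follows \cite[Definition 5.1]{kmt}, on the other hand, speaks of only
three games, the average game of one lying between those of the other two. On a convex domain the two readings agree. The set of $(j,k)$
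simple games is finite, however, so one may ask how many games the axiom really needs.

We answer this question for all $n,j,k\ge 2$ in Theorem~\ref{thm_main}. If $k\ge 3$ or $j\ge 4$, then the full axiom already follows from
its special case in which one average game is the midpoint of two others. The remaining two models are the classical ones. For simple games with
$n\ge 4$ players and for games with abstention with $n\ge 3$ players the three-game version does \emph{not} characterize $\Phi$, even if
positivity and anonymity are added, and exactly four games are needed. With abstention the failure is severe. There is a rule at which
an index satisfying all these axioms gives the entire power to the weakest player, see Example~\ref{ex_weakest}. For simple games,
Theorem~\ref{thm_simple} identifies all games at which the three-game version determines the index.

We are not aware of earlier work on bounding the number of games in average convexity. For $j=k=2$ the upper bound four follows from
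\cite{dubey1975}. The closest results concern weakenings of transfer for simple games. Laruelle and Valenciano \cite{laruelle2001}
work with the deletion of a single minimal winning coalition, an idea that we use in Lemma~\ref{lemma_valuation}. Abe \cite{abe2026}
shows that, given self-duality, transfer is needed only for games without veto players. Recovering affinity from affinity along lines is a
classical topic for functions on vector spaces and modules, see e.g.\ \cite{khare2022}. The difficulty in our setting is that the
average games form a finite set which may contain very few collinear triples.

Section~\ref{sec_preliminaries} fixes the notation and the axioms, and Section~\ref{sec_balance} introduces integer coordinates for average
games. The upper bounds are proved in Section~\ref{sec_upper}. Games with abstention and simple games are treated in
Sections~\ref{sec_abstention} and~\ref{sec_simple}. Section~\ref{sec_main} assembles the main theorem, and Section~\ref{sec_interval}
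settles the same question for interval simple games.

\section{Preliminaries}
\label{sec_preliminaries}

Throughout, $n,j,k\ge 2$ are integers, $N=\{1,\dots,n\}$, $J=\{0,\dots,j-1\}$, and $K=\{0,\dots,k-1\}$. We abbreviate the highest input
level by $\top=j-1$. The elements of $J^n$ are called \emph{profiles} and are ordered componentwise. An expression such as
$(\top_A,1_{-A})$ denotes the profile with level $\top$ on the coalition $A$ and level $1$ elsewhere. Constant profiles are written in
bold. For a set $U$ we write $U+x$ for $U\cup\{x\}$ and $U-x$ for $U\backslash\{x\}$. An \emph{up-set} of a poset is a subset that
contains, with each element, all larger ones.

\begin{definition}
  A \emph{$(j,k)$ simple game} is a monotone map $v\colon J^n\to K$ with $v(\mathbf{0})=0$ and $v(\boldsymbol{\top})=k-1$. Player $i$ is
  \emph{null} if $v$ does not depend on $x_i$. Two players are \emph{equivalent} if exchanging their coordinates leaves $v$ unchanged.
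\end{definition}

For $k=2$ we identify a game with its up-set $U=v^{-1}(1)$ of \emph{winning} profiles. For $j=k=2$ we further identify profiles with
coalitions and speak of \emph{simple games}. A simple game is \emph{proper} if it contains at most one of any two complementary coalitions,
and \emph{decisive} if it contains exactly one. In the simple game $[q;w_1,\dots,w_n]$ a coalition $S$ wins iff $\sum_{i\in S}w_i\ge q$.

For fixed $n,j,k$, a \emph{power index} $F$ assigns a vector in $\mathbb{R}^n$ to each $(j,k)$ simple game. It satisfies \emph{efficiency}
(E) if the entries always sum to $1$, \emph{symmetry} (S) if equivalent players get equal entries, the \emph{null player property} (NP) if
null players get $0$, \emph{positivity} (P) if $F(v)$ is always non-negative and non-zero, and \emph{anonymity} (A) if it commutes with
relabelings of the players.

\begin{definition}[\cite{kmt}]
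  The \emph{average game} of a $(j,k)$ simple game $v$ is the TU game
  $$
    \widetilde{v}(S)=\frac{1}{j^n(k-1)}\sum_{x\in J^n}\big[v(\top_S,x_{-S})-v(0_S,x_{-S})\big],\qquad S\subseteq N.
  $$
\end{definition}

By \cite[Theorem 4.1]{kmt}, $\Phi(v)$ is the Shapley value of $\widetilde{v}$, i.e.,
$$
  \Phi_i(v)=\sum_{i\in S\subseteq N}\frac{(|S|-1)!\,(n-|S|)!}{n!}\,\big[\widetilde{v}(S)-\widetilde{v}(S-i)\big],
$$
which may serve as the definition here. The index $\Phi$ has the five properties listed above, and for simple games it is the
classical Shapley-Shubik index.

\begin{definition}
  \label{def_axioms}
  A power index $F$ satisfies \emph{average convexity} \textup{(AC)} if
  \begin{equation}
    \label{eq_AC}
    \sum_{t=1}^p\alpha_t\widetilde{u_t}=\sum_{t=1}^q\beta_t\widetilde{v_t}
    \quad\Longrightarrow\quad
    \sum_{t=1}^p\alpha_tF(u_t)=\sum_{t=1}^q\beta_tF(v_t)
  \end{equation}
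  for all games $u_t,v_t$ and all $\alpha_t,\beta_t\ge 0$ with $\sum\alpha_t=\sum\beta_t=1$. It satisfies
  \begin{itemize}
    \item \AC{m} if \eqref{eq_AC} holds whenever $p+q\le m$;
    \item \emph{average transfer} \textup{(AT)} if $\widetilde{u}+\widetilde{v}=\widetilde{u'}+\widetilde{v'}$ implies
          $F(u)+F(v)=F(u')+F(v')$;
    \item the \emph{average midpoint property} \textup{(AM)} if $\widetilde{u}+\widetilde{v}=2\widetilde{w}$ implies $F(u)+F(v)=2F(w)$.
  \end{itemize}
  We use the same terms for real-valued functions of games.
\end{definition}

Thus \AC{2} says that $F(v)$ depends only on $\widetilde{v}$, and \AC{3} is the three-game reading from the introduction. We have
\AC{4}~$\Rightarrow$~(AT)~$\Rightarrow$~(AM) and \AC{3}~$\Rightarrow$~(AM)~$\Rightarrow$~\AC{2}. Our starting point is:

\begin{theorem}[{\cite[Theorem 5.1]{kmt}}]
  \label{thm_kmt}
  The index $\Phi$ is the unique power index for $(j,k)$ simple games with \textup{(E)}, \textup{(S)}, \textup{(NP)}, and \textup{(AC)}.
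\end{theorem}

\begin{definition}
  By $\mu(n,j,k)$ we denote the least $m\ge 2$ such that $\Phi$ is the unique power index with \textup{(E)}, \textup{(S)}, \textup{(NP)},
  and \AC{m}.
\end{definition}

\section{The balance vector of a $(j,k)$ simple game}
\label{sec_balance}

For a profile $x$ let $T(x)=\{i:x_i=\top\}$ and $B(x)=\{i:x_i=0\}$. Consider the real vector space with one coordinate for each non-empty
coalition. We write $e_A$ for its unit vectors and set $e_\emptyset=0$.

\begin{definition}
  For a profile $x$ put $d(x)=e_{T(x)}-e_{B(x)}$. The \emph{balance vector} of a game $v$ is $D_v=\sum_{x\in J^n}v(x)\,d(x)$.
\end{definition}

\begin{lemma}
  \label{lemma_balance}
  For every $(j,k)$ simple game $v$ and every coalition $S\neq\emptyset$ we have
  $$
    \widetilde{v}(S)=\frac{j^{|S|-n}}{k-1}\sum_{A\supseteq S}D_v(A).
  $$
  In particular, $\widetilde{v}$ is the image of $D_v$ under a fixed invertible linear map.
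\end{lemma}
\begin{proof}
  As $x$ runs through $J^n$, the profile $(\top_S,x_{-S})$ runs $j^{|S|}$ times through the profiles $y$ with $T(y)\supseteq S$. Likewise
  $(0_S,x_{-S})$ runs $j^{|S|}$ times through those with $B(y)\supseteq S$. This gives the formula, which is triangular with respect to inclusion.
\end{proof}

So we may replace average games by balance vectors in Definition~\ref{def_axioms}. We call a real-valued function $G$ of games
\emph{averagely affine} if $G(v)=L(\widetilde{v})$ for some affine function $L$ or, equivalently, if $G(v)$ is an affine function of $D_v$. A power
index with averagely affine coordinates satisfies (AC).

Let $\overline{x}=\boldsymbol{\top}-x$ and $h_v(x)=v(x)-v(\overline{x})$. The function $h_v$ is monotone and \emph{odd}, i.e.,
$h_v(\overline{x})=-h_v(x)$. Since $T(\overline{x})=B(x)$, we have
\begin{equation}
  \label{eq_odd}
  d(\overline{x})=-d(x)\qquad\text{and}\qquad D_v(A)=\sum_{x\,:\,T(x)=A}h_v(x).
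\end{equation}
For $j\ge 3$ we will often use the profiles $a^A=(\top_A,1_{-A})$, which satisfy $d(a^A)=e_A$.

\begin{example}
  \label{ex_two_players}
  Let $(n,j,k)=(2,3,2)$. Then $D_v(N)=1$, $D_v(\{1\})=h_v(2,1)+h_v(2,0)$, and $D_v(\{2\})=h_v(1,2)-h_v(2,0)$. The possible values of $h_v$ are exactly
  the integers with $h_v(2,1),h_v(1,2)\in\{0,1\}$ and $-h_v(1,2)\le h_v(2,0)\le h_v(2,1)$. Hence there are eight average games, and their pairs
  $\langle D_v(\{1\}),D_v(\{2\})\rangle$ are
  $$
    \langle0,0\rangle,\ \langle1,0\rangle,\ \langle0,1\rangle,\ \langle2,0\rangle,\ \langle0,2\rangle,\ \langle2,-1\rangle,\
    \langle-1,2\rangle,\ \langle1,1\rangle.
  $$
  The fourth to seventh pairs have the form $2p-p'$ with $p,p'$ among the first three, and the last is the midpoint of the fourth and the fifth.
  The first three are affinely independent. So in this case every function with \textup{(AM)} is averagely affine.
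\end{example}

We close this section with two standard tools. Let $U_0\subseteq U_1$ be up-sets of a finite poset and let $\cL$ be the family of all
up-sets between them. For an antichain $X\subseteq U_1\backslash U_0$ we set
\begin{equation}
  \label{eq_VX}
  V_X=U_0\cup\{y: y>x\text{ for some }x\in X\}.
\end{equation}
Then $V_X\cap X=\emptyset$, and $V_X\cup Y\in\cL$ for every $Y\subseteq X$.

\begin{lemma}
  \label{lemma_valuation}
  Let $G\colon\cL\to\mathbb{R}$ satisfy $G(U+x+y)-G(U+y)=G(U+x)-G(U)$ whenever $x,y\notin U$ are distinct and $U,U+x,U+y\in\cL$. Then there
  is a function $f$ such that $G(U)=G(U_0)+\sum_{x\in U\backslash U_0}f(x)$ for all $U\in\cL$.
\end{lemma}
\begin{proof}
  Put $f(x)=G(V_{\{x\}}+x)-G(V_{\{x\}})$. If $x\notin U$ and $U,U+x\in\cL$, then $U\supseteq V_{\{x\}}$. We can pass from $V_{\{x\}}$ to $U$
  within $\cL$ by repeatedly adding a maximal missing element. At every stage $x$ can be added, and by hypothesis the effect of doing so never changes. Thus
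  $G(U+x)-G(U)=f(x)$. Building $U$ from $U_0$ one element at a time gives the claim.
\end{proof}

The second tool is the maximum principle.

\begin{lemma}
  \label{lemma_maximum}
  Let $H$ be a real-valued function on a set $\cL$ of $(j,k)$ simple games that vanishes on $\cL_0\subseteq\cL$. Suppose that for each
  $v\in\cL\backslash\cL_0$ there are $v^+,v^-\in\cL$ with $v^+\ge v$, $v^+\neq v$, and $H(v^+)+H(v^-)=2H(v)$. Then $H=0$.
\end{lemma}
\begin{proof}
  Choose a maximizer $v$ of $H$ for which $\sum_x v(x)$ is largest. If $v\notin\cL_0$, then $v^+$ is a maximizer too, which contradicts this choice. Hence
  $H\le 0$. The same applies to $-H$.
\end{proof}

\section{Average convexity from three or four games}
\label{sec_upper}

In this section $G$ is a real-valued function on the set of $(j,k)$ simple games.

\begin{proposition}
  \label{prop_AT}
  If $k=2$ and $G$ satisfies \textup{(AT)}, then $G$ is averagely affine.
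\end{proposition}
\begin{proof}
  By (AT), Lemma~\ref{lemma_valuation} applies with $U_0=\{\boldsymbol{\top}\}$ and $U_1=J^n-\mathbf{0}$. Let $f$ be the resulting function. It
  suffices to find numbers $g(A)$, $A\neq N$, with $g(\emptyset)=0$ and
  \begin{equation}
    \label{eq_gradient}
    f(x)=g(T(x))-g(B(x))\qquad\text{for all }x\in U_1\backslash U_0,
  \end{equation}
  because then $G(U)=G(U_0)+\sum_{\emptyset\neq A\neq N}g(A)D_U(A)$. For antichains $X,Y\subseteq U_1\backslash U_0$ and $\varepsilon=\pm 1$, axiom (AT)
  for the games $V_X$, $V_X\cup X$, $V_Y$, $V_Y\cup Y$ gives
  \begin{equation}
    \label{eq_antichains}
    \sum_{x\in X}d(x)=\varepsilon\sum_{y\in Y}d(y)\quad\Longrightarrow\quad\sum_{x\in X}f(x)=\varepsilon\sum_{y\in Y}f(y).
  \end{equation}
  For $j=2$ this yields $f(\overline{x})=-f(x)$, so we can take $g(A)=\frac12f(1_A,0_{-A})$ for $A\neq\emptyset,N$.

  For $j\ge 3$ put $g(A)=f(a^A)$. Taking $X=\{\mathbf{1}\}$ and $Y=\emptyset$ shows $g(\emptyset)=0$. Now let $A=T(x)$ and $B=B(x)$. Then
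  \eqref{eq_gradient} follows from \eqref{eq_antichains} with
  \begin{itemize}
    \item $X=\{x\}$, $Y=\{a^A\}$, $\varepsilon=1$, if $B=\emptyset$;
    \item $X=\{x\}$, $Y=\{a^B\}$, $\varepsilon=-1$, if $A=\emptyset$;
    \item $X=\{x,a^B\}$, $Y=\{a^A\}$, $\varepsilon=1$, otherwise.
  \end{itemize}
  In the last case $X$ is an antichain, since $x$ is larger than $a^B$ on $A$ and smaller on $B$.
\end{proof}

An intermediate output level allows us to simulate a relation among four games by midpoints.

\begin{proposition}
  \label{prop_k3}
  If $k\ge 3$ and $G$ satisfies \textup{(AM)}, then $G$ is averagely affine.
\end{proposition}
\begin{proof}
  A sum of $k-1$ many $(j,2)$ simple games is a $(j,k)$ simple game, and its average game is the mean of their average games. For a $(j,2)$ simple game $u$ put
  $G_0(u)=G((k-1)u)$. Fix one such game $u_0$. By (AM), the sequence $G(su+(k-1-s)u_0)$, $0\le s\le k-1$, is an arithmetic
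  progression. Using its term $s=2$ and (AM) once more, we obtain for all $(j,2)$ simple games $u,u'$
  \begin{align*}
    G\big(u+u'+(k-3)u_0\big)&=\tfrac12G\big(2u+(k-3)u_0\big)+\tfrac12G\big(2u'+(k-3)u_0\big)\\
    &=\frac{G_0(u)+G_0(u')+(k-3)G_0(u_0)}{k-1}.
  \end{align*}
  By \AC{2} the left hand side depends only on $\widetilde{u}+\widetilde{u'}$. Hence $G_0$ satisfies (AT), and Proposition~\ref{prop_AT} gives an affine $L$ with
  $G_0(u)=L(\widetilde{u})$.

  The function $H(v)=G(v)-L(\widetilde{v})$ satisfies (AM) and vanishes on all $\{0,k-1\}$-valued games. Any other game $v$ attains a value $l$ with $0<l<k-1$.
  Replace this value everywhere by $l+1$ to get $v^+$ and by $l-1$ to get $v^-$. Both are $(j,k)$ simple games and $v^++v^-=2v$. By
  Lemma~\ref{lemma_maximum} we have $H=0$.
\end{proof}

For $k=2$ no game is the midpoint of two other games, so every use of (AM) has to rest on a linear relation among the vectors $d(x)$. We show that two
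intermediate input levels provide enough such relations.

Let $j\ge 4$ and $k=2$, so that $0<1<2<\top$. The profiles $(\top_A,0_{-A})$ are called \emph{corners}. The \emph{corner game} of $U$ is the simple game
$\{A:(\top_A,0_{-A})\in U\}$. For a simple game $W$ let $\cL_W$ be the set of games with corner game $W$. It consists of all up-sets between
$$
  U_0=\{x:T(x)\in W\}\qquad\text{and}\qquad U_1=\{x:N\backslash B(x)\in W\}.
$$
The profiles in $U_1\backslash U_0$ are called \emph{free} for $W$. No corner is free.

\begin{lemma}
  \label{lemma_stratum}
  Let $j\ge 4$ and $k=2$, let $G$ satisfy \textup{(AM)}, and let $W$ be a proper simple game. Then there are numbers $\gamma$ and $g(A)$ such that
  $$
    G(U)=\gamma+\sum_{\emptyset\neq A\notin W}g(A)\,D_U(A)\qquad\text{for all }U\in\cL_W.
  $$
\end{lemma}
\begin{proof}
  For disjoint coalitions $A,B$ we call $\{x:T(x)=A,\,B(x)=B\}$ a \emph{cell}. The map $d$ is constant on each cell. We order the cells so that enlarging $A$ and
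  shrinking $B$ moves upwards. A union of cells is an up-set of $J^n$ iff its cells form an up-set in this order. Both $U_0$ and $U_1$ are unions of cells, and each
  cell of free profiles has at least $j-2\ge 2$ elements.

  Suppose that $U\in\cL_W$ is a union of cells and that $\Gamma\neq\Gamma'$ are cells outside $U$ with $U\cup\Gamma,U\cup\Gamma'\in\cL_W$. List each of the two cells by
  non-increasing coordinate sum. Adding the first $s$ profiles of $\Gamma$ and the first $t$ profiles of $\Gamma'$ to $U$ gives a game $U_{s,t}$ whose balance vector is
  affine in $(s,t)$. By (AM), $G(U_{s,t})$ is affine in each variable separately, so it equals $c_0+c_1s+c_2t+c_3st$. Applying (AM) to $U_{2,0}$, $U_{0,2}$, and
  $U_{1,1}$ shows $c_3=0$. Hence Lemma~\ref{lemma_valuation} applies to the poset of cells. Dividing the weight of each cell equally among its profiles, we obtain a
  function $f$, constant on cells, such that
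  $$
    H(U)=G(U)-G(U_0)-\sum_{x\in U\backslash U_0}f(x)
  $$
  vanishes on all unions of cells in $\cL_W$.

  If $U\in\cL_W$ is not a union of cells, then there are a player $i$ and a level $1\le l\le j-3$ for which the set
  $Y=\{y\in J^{N-i}:(y,l_i)\notin U,\ (y,(l+1)_i)\in U\}$ is non-empty. Let $U^+$ arise from $U$ by adding the profiles $(y,l_i)$, $y\in Y$, and $U^-$ by deleting
  the profiles $(y,(l+1)_i)$, $y\in Y$. In other words, $U^+$ counts the vote $l$ of player $i$ as $l+1$, and $U^-$ counts $l+1$ as $l$. Both games lie in $\cL_W$. Since
  $(y,l_i)$ and $(y,(l+1)_i)$ share a cell, (AM) gives $H(U^+)+H(U^-)=2H(U)$. By Lemma~\ref{lemma_maximum}, $H=0$ on $\cL_W$.

  For $A\notin W$ the profile $a^A$ is free, and we put $g(A)=f(a^A)$. It remains to show that $g(\emptyset)=0$ and that \eqref{eq_gradient} holds. Let $X$ be an antichain of free
  profiles. If two subsets $Y,Y'$ of $X$ have the same $d$-sum, then \AC{2} for $V_X\cup Y$ and $V_X\cup Y'$ shows that they have the same $f$-sum. For $X=\{\mathbf{1}\}$
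  we get $g(\emptyset)=0$.

  Now let $x$ be free, $A=T(x)$, $B=B(x)$, and $M=N\backslash(A\cup B)\neq\emptyset$. We have $A\notin W$ and, as $W$ is proper, $B\notin W$. If $B=\emptyset$, then $x$ is in
  the cell of $a^A$ and we are done. Otherwise we may assume $x=(\top_A,0_B,2_M)$. This profile is larger than $a^A$ and $a^B$ on $M$ and smaller on $B$. If $A=\emptyset$, we use the antichain
  $\{x,a^B\}$ and the relation $d(x)+d(a^B)=0$. If $A\neq\emptyset$, we use the antichain $\{x,a^A,a^B\}$ and the relation $d(x)+d(a^B)=d(a^A)$. In both cases $f(x)=g(A)-g(B)$.
\end{proof}

Next we show that the affine functions belonging to different corner games fit together.

\begin{proposition}
  \label{prop_j4}
  If $j\ge 4$, $k=2$, and $G$ satisfies \textup{(AM)}, then $G$ is averagely affine.
\end{proposition}
\begin{proof}
  By Lemma~\ref{lemma_stratum} we may subtract an averagely affine function and assume that $G=0$ on $\cL_{\{N\}}$. We prove $G=0$. For every game $U$ the set
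  $\{x\in U:\overline{x}\notin U\}$ is a game with a proper corner game, and by \eqref{eq_odd} it has the same balance vector as $U$. So it suffices to show that $G=0$ on $\cL_W$ for
  every proper $W$. We use induction on $|W|$.

  Let $W\neq\{N\}$ be proper, let $Q$ be a minimal winning coalition of $W$, and put $C=N\backslash Q$. Both $Q$ and $C$ are non-empty, $C\notin W$, and $G=0$ on $\cL_{W-Q}$ by induction.
  Let $\gamma$ and $g$ be given by Lemma~\ref{lemma_stratum} for $W$. For a player $b\in C$ and a coalition $\emptyset\neq R\subseteq Q$ consider the following four profiles:
  $$
    \begin{array}{c|cccc|l}
         & R & Q\backslash R & b & C-b & \quad d\\ \hline
      c  & \top & \top & 0 & 0 & e_Q-e_C\\
      y  & \top & \top & 1 & 0 & e_Q-e_{C-b}\\
      y' & 2 & 2 & 2 & 0 & -e_{C-b}\\
      z  & 1 & 2 & \top & \top & e_C
    \end{array}
  $$
  The last column shows
  \begin{equation}
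    \label{eq_four_profiles}
    d(c)+d(y')+d(z)=d(y).
  \end{equation}
  The columns $R$ and $b$ show that $y,y',z$ are pairwise incomparable. Moreover, $y'$ and $z$ are free for $W$, and $c$ is the only corner among the four.

  \medskip\noindent
  \emph{Claim.} Let $X\supseteq\{y',z\}$ be an antichain of profiles that are free for $W$, none of which is below $y$. Let $U=V_X\cup Y\in\cL_W$ with
  $Y\subseteq X\backslash\{y',z\}$. Then $G(U)=G(U+z)=0$.

  \medskip\noindent
  Indeed, a profile $x\in U$ with $x\le y$ is not above or equal to any element of $X$. So it lies in $U_0$, and the minimality of $Q$ gives $T(x)=Q$. Hence $c$ and $y$ are the only such
  profiles. Therefore $U-c$ and $U'=U-c-y$ are games in $\cL_{W-Q}$. All profiles strictly above $y'$ or $z$ lie in $V_X$ and differ from $c$ and $y$. So $U'+y'$ and $U'+y'+z$ belong to
  $\cL_{W-Q}$ as well. By \eqref{eq_four_profiles},
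  $$
    D_U+D_{U'+y'+z}=2D_{U-c}=D_{U+z}+D_{U'+y'},
  $$
  and the claim follows from (AM).

  \medskip
  With $X=\{y',z\}$ the claim shows that $g(C)=0$ and that $G$ vanishes at some game of $\cL_W$. It remains to prove $g(S)=0$ for each non-empty $S\notin W$ other than $C$. For this we
  choose $b$, $R$, and a free profile $x$ with $d(x)=\pm e_S$ that is incomparable to each of $y,y',z$. The claim for $X=\{x,y',z\}$ then gives $\pm g(S)=G(V_X+x)-G(V_X)=0$.
  \begin{itemize}
    \item If $S\cap Q\neq\emptyset$, take $R=S\cap Q$, any $b\in C$, and $x=(\top_S,1_{Q\backslash S},2_{C\backslash S})$. This profile is free and $d(x)=e_S$. The set
          $Q\backslash S$ is non-empty because $S\notin W$, and on it $x$ is smaller than $y,y',z$. Further, $x$ is larger than $y$ at $b$ and larger than $y'$ and $z$ on $R$.
    \item If $S\subsetneq C$, take $R=Q$, $b\in S$, and $x=(0_S,2_{-S})$. This profile is free because $N\backslash S\supseteq Q$, and $d(x)=-e_S$. It is smaller than $y,y',z$ at $b$, larger
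          than $y$ and $y'$ on $C\backslash S$, and larger than $z$ on $Q$.
  \end{itemize}
  Thus $g=0$, and consequently $\gamma=0$.
\end{proof}

Applying the three propositions to the coordinates of a power index, and recalling that (AT) implies (AM), we obtain:

\begin{theorem}
  \label{thm_upper}
  For power indices for $(j,k)$ simple games, \textup{(AC)} is equivalent to \textup{(AT)}. If $k\ge 3$ or $j\ge 4$, then it is also equivalent to \textup{(AM)}.
\end{theorem}

\section{A lower bound for games with abstention}
\label{sec_abstention}

In this section $(j,k)=(3,2)$. The levels $0,1,2$ stand for ``no'', abstention, and ``yes''.

\begin{definition}
  For a simple game $W$, the \emph{consensus game} $c_W$ accepts a proposal iff nobody votes ``no'' and the ``yes''-voters form a coalition in $W$. We call $W$
  \emph{lenient} if $|W|\ge\frac34\cdot 2^n$.
\end{definition}

The winning profiles of $c_W$ are the $a^A$ with $A\in W$, so that $D_{c_W}=\sum_{A\in W}e_A$. The next proposition shows that no non-trivial relation among three average games
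involves the consensus game of a lenient $W$.

\begin{proposition}
  \label{prop_isolated}
  Let $n\ge 3$ and let $W$ be lenient. Then no line through $D_{c_W}$ contains two further balance vectors of $(3,2)$ simple games.
\end{proposition}
\begin{proof}
  We use the following linear functions of $D_v$:
  $$
    \sigma(v)=\sum_{A\neq\emptyset}D_v(A)\qquad\text{and}\qquad\tau_i(v)=D_v(N-i),\quad i\in N.
  $$
  By \eqref{eq_odd}, $\sigma(v)$ is the sum of $h_v(x)$ over all profiles that contain a $2$. Those that also contain a $0$ cancel in pairs $x,\overline{x}$. Hence
  $\sigma(v)=\sum_{A\neq\emptyset}h_v(a^A)$. Each term is $0$ or $1$, since $h_v(\mathbf{1})=0$. In particular $\sigma(v)\le 2^n-1$. Moreover,
  $\tau_i(v)=\alpha_i(v)+\beta_i(v)$ with
  $$
    \alpha_i(v)=h_v(2_{-i},1_i)\in\{0,1\},\qquad\beta_i(v)=h_v(2_{-i},0_i)\in\{-1,0,1\},
  $$
  and $\beta_i(v)\le\alpha_i(v)$. So $\tau_i(v)\in\{-1,0,1,2\}$. We note three facts.
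  \begin{itemize}
    \item[(a)] If $\alpha_i(v)=0$, then $\sigma(v)\le 2^{n-1}$. Indeed, $h_v(a^A)=0$ whenever $i\notin A$.
    \item[(b)] If $\beta_i(v)=-1$, then $\tau_l(v)=2$ for all $l\neq i$. Indeed, $h_v(0_{-i},2_i)=1$, so $h_v(x)=1$ whenever $x_i=2$.
    \item[(c)] If $\tau_i(v)=1$ for all $i$, then $D_v$ is a $0$-$1$-vector. Indeed, all $\beta_i(v)$ vanish, so $h_v\le 0$ on profiles containing a $0$. As $h_v$ is odd, it vanishes on
               profiles containing both a $0$ and a $2$. Thus $D_v(A)=h_v(a^A)$.
  \end{itemize}
  Since $|W|>2^{n-1}$, each coalition $N-i$ is in $W$. Hence $\tau(c_W)=\mathbf{1}$.

  Suppose that $D_{c_W}$, $D_u$, and $D_v$ are distinct and collinear. After exchanging $u$ and $v$ if necessary, we have
  $D_v-D_{c_W}=\lambda(D_u-D_{c_W})$ with $|\lambda|\ge 1$ and $\lambda\neq 1$. Write $\tau(u)=\mathbf{1}+\delta$, so that $\tau(v)=\mathbf{1}+\lambda\delta$. Three distinct
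  $0$-$1$-vectors are never collinear, so (c) shows that the integer vector $\delta$ is non-zero.

  If $|\lambda|>1$, then each non-zero entry of $\lambda\delta$ must equal $-2$. So all $\tau_i(v)$ are $\pm 1$ and at least one is $-1$. This contradicts (b).

  Hence $\lambda=-1$ and $\tau(u)+\tau(v)=\mathbf{2}$. By symmetry we may assume $\tau_i(u)=0$ for some $i$. Then $\alpha_i(u)=0$ or $\beta_i(u)=-1$. In the second case (b) gives
  $\tau_l(v)=0$ for all $l\neq i$. As there are at least two such players, (b) excludes $\beta_l(v)=-1$, and so $\alpha_l(v)=0$. In both cases (a) applies to one of the games $u,v$.
  Therefore
  $$
    2|W|=2\sigma(c_W)=\sigma(u)+\sigma(v)\le 2^{n-1}+2^n-1<\tfrac32\cdot 2^n,
  $$
  which is impossible for a lenient game.
\end{proof}

\begin{theorem}
  \label{thm_abstention}
  Let $(j,k)=(3,2)$ and $n\ge 3$. For each lenient simple game $W$ choose a vector $\psi(W)\in\mathbb{R}^n$ with sum $1$ that has equal entries for players who are equivalent in $W$. Put
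  $F(v)=\psi(W)$ if $\widetilde{v}=\widetilde{c_W}$ for a lenient $W$, and $F(v)=\Phi(v)$ otherwise. Then $F$ satisfies \textup{(E)}, \textup{(S)}, \textup{(NP)}, and \AC{3}. The indices
  with these four properties form an affine space of dimension at least $2^{r}-1$, where $r=\binom{n-2}{\lceil (n-2)/2\rceil}$.
\end{theorem}
\begin{proof}
  The index is well defined because $D_{c_W}$ determines $W$. It clearly satisfies (E) and \AC{2}. Let $D_v=D_{c_W}$ with $W$ lenient. A null player $i$ of $v$ would have $\tau_i(v)=2$, so $v$
  has none. If two players are equivalent in $v$, then exchanging them preserves $D_v$ and hence $W$. This proves (NP) and (S).

  Consider a relation $\widetilde{w}=\alpha\widetilde{u}+(1-\alpha)\widetilde{v}$ with $0<\alpha<1$. If $\widetilde{u}=\widetilde{v}$, then \AC{2} applies. Otherwise the three average games are
  distinct, and $F=\Phi$ at $u$, $v$, and $w$ by Proposition~\ref{prop_isolated}. This proves \AC{3}.

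  For a family $\mathcal{F}$ of $\lceil(n-2)/2\rceil$-element subsets of $\{3,\dots,n\}$, let a coalition win iff it meets $\{1,2\}$ or contains a member of $\mathcal{F}$. This gives $2^r$ distinct
  lenient games. If all players are equivalent in one of them, then all non-empty coalitions win, so this happens at most once. Each of the other games leaves at least one degree of freedom for $\psi$.
\end{proof}

\begin{example}
  \label{ex_weakest}
  Let $n\ge 3$ and $W^i=\{A:A\not\subseteq\{i\}\}$. This game has $2^n-2$ winning coalitions and so is lenient. In its consensus game a proposal passes iff nobody objects and somebody other
  than $i$ supports it. Adding $\{i\}$ to $W^i$ makes all players equivalent. By Lemma~\ref{lemma_balance}, it changes the average game only at $\{i\}$, by $3^{1-n}$. Hence
  $$
    \Phi_i(c_{W^i})=\frac{1-3^{1-n}}{n},
  $$
  and $i$ is the unique weakest player. Now let $\psi(W^i)$ be the $i$th unit vector for each $i\in N$, and let $\psi(W)=\Phi(c_W)$ for all other lenient $W$. The resulting index satisfies
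  \textup{(E)}, \textup{(S)}, \textup{(NP)}, \textup{(P)}, \textup{(A)}, and \AC{3}, but in $c_{W^i}$ it assigns all power to player~$i$.
\end{example}

\section{A lower bound for simple games}
\label{sec_simple}

In this section $j=k=2$, and $\overline{S}=N\backslash S$. By \eqref{eq_odd} the entries of the balance vector are the numbers $h_v(S)=v(S)-v(\overline{S})\in\{-1,0,1\}$. The obstruction
is now an invariant that no relation among three games can change.

\begin{definition}
  A coalition $S$ is a \emph{tie} of a simple game $v$ if $h_v(S)=0$. Two ties are \emph{adjacent} if their symmetric difference is a single player. A tie is \emph{persistent} if a path of ties joins
  it to its complement. By $Z(v)$ we denote the set of persistent ties.
\end{definition}

Complementation is an automorphism of the graph of ties, and $Z(v)$ is the union of the components that it maps to themselves. Every coalition between two nested ties is a tie, so nested ties
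lie in the same component.

\begin{lemma}
  \label{lemma_persistent}
  If $\widetilde{w}=\alpha\widetilde{u}+(1-\alpha)\widetilde{v}$ for simple games $u,v,w$ and $0<\alpha<1$, then $Z(u)=Z(v)=Z(w)$.
\end{lemma}
\begin{proof}
  We have $h_w=\alpha h_u+(1-\alpha)h_v$. If $h_u(S)=0$, then $|h_w(S)|<1$. So every tie of $u$ is a tie of $w$. If $S\subset S'$ are adjacent ties of $w$, then the non-negative numbers
  $h_u(S')-h_u(S)$ and $h_v(S')-h_v(S)$ must both vanish. So $h_u$ is constant on each component of the ties of $w$. Thus the ties of $u$ form a union of such components. Since $h_u$ is odd, this union
  includes every self-complementary component. Hence $Z(u)=Z(w)$, and likewise $Z(v)=Z(w)$.
\end{proof}

A \emph{quota game} is a simple game of the form $\{S:|S\cap M|\ge q\}$ with $M\subseteq N$ and $1\le q\le|M|$. At such a game (E), (S), and (NP) determine the index. The next proof uses two known
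ingredients: the exchange operation on decisive games, see e.g.\ \cite{bioch1995}, and the Fourier expansion of majority, see \cite[Section 5.3]{odonnell2014}.

\begin{lemma}
  \label{lemma_decisive}
  A power index $F$ for simple games with \textup{(E)}, \textup{(S)}, \textup{(NP)}, and \textup{(AM)} agrees with $\Phi$ at every decisive game.
\end{lemma}
\begin{proof}
  Let $G=F_i-\Phi_i$. For decisive games $U,V$ we have $h_U+h_V=2h_{U\cap V}$. So (AM) implies (AT) for any four decisive games.

  If $R$ is a minimal winning coalition of a decisive game $U$, then $U^R=U-R+\overline{R}$ is again a decisive game, in which $\overline{R}$ is minimal winning. The difference $h_U-h_{U^R}$ depends only
  on $R$. Hence so does $f(R)=G(U)-G(U^R)$, and $f(\overline{R})=-f(R)$. We set $f(R)=0$ if $R$ is minimal winning in no decisive game. Then $G(U)-\frac14\sum_Sf(S)h_U(S)$ does not change when
  $U$ is replaced by $U^R$. Any two decisive games $U\neq V$ are connected by such exchanges: a minimal member $R$ of $U\backslash V$ is minimal in $U$, and $U^R\backslash V$ is smaller than
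  $U\backslash V$. As $h_U(N)=1$, we conclude that $G(U)=L(h_U)$ for all decisive $U$, where $L$ is a linear form on the space of odd functions.

  The functions $\chi_A(S)=(-1)^{|A\backslash S|}$ with $|A|$ odd are an orthogonal basis of this space. For $|M|=2t+1$ the majority game $U_M=\{S:|S\cap M|>t\}$ is a decisive quota game, so
  $L(h_{U_M})=0$. The function $h_{U_M}$ is a combination of the $\chi_A$ with $A\subseteq M$, in which $\chi_M$ has the coefficient
  $$
    4^{-t}\sum_{l=0}^t(-1)^l\binom{2t+1}{l}=(-4)^{-t}\binom{2t}{t}\neq 0.
  $$
  Hence the $h_{U_M}$ span all odd functions, and $L=0$.
\end{proof}

\begin{theorem}
  \label{thm_simple}
  Let $v$ be a simple game. All power indices with \textup{(E)}, \textup{(S)}, \textup{(NP)}, and \AC{3} agree with $\Phi$ at $v$ if and only if $v$ has no persistent tie or $\widetilde{v}$ is the
  average game of a quota game. The same holds with \textup{(AM)} in place of \AC{3}.
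\end{theorem}
\begin{proof}
  \underline{\emph{Sufficiency}}: Let $F$ satisfy (E), (S), (NP), and (AM). If $\widetilde{v}$ is the average game of a quota game, then $F(v)=\Phi(v)$ by \AC{2}. If $Z(v)=\emptyset$, then the components
  of the ties come in complementary pairs. Define $h'$ to be $1$ on one component of each pair, $-1$ on the other, and equal to $h_v$ at all non-ties. Put $h''=2h_v-h'$. Both functions are odd and
  $\pm1$-valued. They are monotone because nested ties share a component. So they belong to two decisive games, and $F(v)=\Phi(v)$ follows from Lemma~\ref{lemma_decisive} and (AM).

  \underline{\emph{Necessity}}: Let $\cK=Z(v)\neq\emptyset$. We define null and equivalent players of $\cK$ through its indicator function. If $Z(u)=\cK$, then null players of $u$ are null in $\cK$, and
  equivalent players of $u$ are equivalent in $\cK$. Let $M$ be the set of non-null players of $\cK$. It is a union of equivalence classes, and it is non-empty since $\emptyset\notin\cK$.

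  Suppose that $M$ contains two distinct classes $M_1,M_2$. Let $\psi\in\mathbb{R}^n$ be $1/|M_1|$ on $M_1$, $-1/|M_2|$ on $M_2$, and $0$ elsewhere. Put $F(u)=\Phi(u)+\psi$ if $Z(u)=\cK$, and
  $F(u)=\Phi(u)$ otherwise. This index satisfies (E), (S), (NP) and, by Lemma~\ref{lemma_persistent}, also \AC{3}. It differs from $\Phi$ at $v$.

  Otherwise membership of $S$ in $\cK$ depends only on $|S\cap M|$. The family $\cK$ is closed under complementation and contains every coalition between two of its members. Hence
  $\cK=\{S:t\le|S\cap M|\le|M|-t\}$ for some $1\le t\le|M|/2$. A coalition $S$ with $|S\cap M|>|M|-t$ contains a member of $\cK$, so $h_v(S)\ge 0$. It is not a tie, as it would then lie in $\cK$.
  Thus $h_v(S)=1$, and $v$ has the same average game as the quota game on $M$ with quota $|M|-t+1$.
\end{proof}

\begin{example}
  \label{ex_simple}
  Let $n\ge 4$ and $v=\{N,N-1,N-2\}$. The only non-ties are these three coalitions and their complements. The ties $\{3\}\subset\{3,4\}\supset\{4\}\subset N-3$ show that $\{3\}$ is persistent. Since
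  $0<\Phi_1(v)<\Phi_3(v)$, the average game is not that of a quota game. So \textup{(E)}, \textup{(S)}, \textup{(NP)}, and \AC{3} do not determine the index at $v$.

  This remains true with \textup{(P)} and \textup{(A)}. For a simple game $u$ let $I=\{i:\{i\}\in Z(u)\}$ and let $M\supseteq I$ be the set of non-null players of $Z(u)$. Put $F(u)=\Phi(u)$ if
  $I=\emptyset$, and otherwise
  $$
    F(u)=\Phi(u)+\frac{1}{n!}\left(\frac{(1_I,0_{-I})}{|I|}-\frac{(1_M,0_{-M})}{|M|}\right).
  $$
  This anonymous index satisfies the four axioms for the same reasons as in the proof above. It is positive, since $\Phi_i(u)\ge 1/n!$ for each non-null player of $u$. At $v$ we have $I=\{3,\dots,n\}$.
  The tie $\{1,2\}\subset N-3$ is persistent and $\{2\}$ is not a tie, so $1\in M\backslash I$ and $F(v)\neq\Phi(v)$.
\end{example}

\section{The least number of games for $(j,k)$ simple games}
\label{sec_main}

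\begin{theorem}
  \label{thm_main}
  For all $n,j,k\ge 2$ we have
  $$
    \mu(n,j,k)=\begin{cases}
      2 & \text{if } n=j=k=2,\\
      4 & \text{if } (j,k)=(2,2)\text{ and }n\ge 4,\text{ or }(j,k)=(3,2)\text{ and }n\ge 3,\\
      3 & \text{otherwise.}
    \end{cases}
  $$
  The axioms \textup{(E)}, \textup{(S)}, \textup{(NP)}, and \textup{(AT)} always characterize $\Phi$, and \textup{(AT)} can be replaced by \textup{(AM)} iff $\mu(n,j,k)\le 3$. The values
  of $\mu$ do not change if \textup{(P)} and \textup{(A)} are required in addition.
\end{theorem}
\begin{proof}
  \underline{\emph{Upper bounds}}: By Theorems~\ref{thm_kmt} and~\ref{thm_upper}, (AT) always suffices, and (AM) suffices if $k\ge 3$ or $j\ge 4$. By Example~\ref{ex_two_players}, (AM) also suffices for
  $(n,j,k)=(2,3,2)$. For $(n,j,k)=(3,2,2)$ the only games that are not quota games are, up to relabeling, $[3;2,1,1]$ and $[2;2,1,1]$. Their only ties are the non-adjacent coalitions $\{1\}$ and $\{2,3\}$,
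  so (AM) suffices by Theorem~\ref{thm_simple}. For $n=j=k=2$ every game is a quota game.

  \underline{\emph{Lower bounds}}: Examples~\ref{ex_weakest} and~\ref{ex_simple} give positive and anonymous indices which show that $\mu\ge 4$ in the two stated families. These indices satisfy \AC{3} and
  hence (AM). Finally, the index
  \begin{equation}
    \label{eq_squares}
    F_i(v)=\Phi_i(v)^2\Big/\sum_{l\in N}\Phi_l(v)^2
  \end{equation}
  satisfies (E), (S), (NP), (P), (A), and \AC{2}. It differs from $\Phi$ at every game for which $\Phi$ has two distinct non-zero entries. Unless $n=j=k=2$, there is such a game:
  \begin{itemize}
    \item For $j\ge 3$ let $v(x)=k-1$ if $x_1\ge 1$ and $x_2=\top$, and $v(x)=0$ otherwise. Here $\Phi_1(v)=1/j$ and $\Phi_2(v)=(j-1)/j$, as computed in \cite{kmt}.
    \item For $j=2$ and $k\ge 3$ let $v(x)=(k-2)x_1+x_1x_2$. Here $\Phi_2(v)=1-\Phi_1(v)=1/(2k-2)$.
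    \item For $j=k=2$ and $n\ge 3$ let $v=[3;2,1,1,0,\dots,0]$. Here $\Phi_1(v)=2/3$ and $\Phi_2(v)=1/6$.
  \end{itemize}
  Hence $\mu\ge 3$ in all these cases.
\end{proof}

\section{The least number of games for interval simple games}
\label{sec_interval}

An \emph{interval simple game} is a monotone map $v\colon[0,1]^n\to[0,1]$ with $v(\mathbf{0})=0$ and $v(\mathbf{1})=1$. Its average game is
$\widehat{v}(S)=\int_{[0,1]^n}[v(1_S,x_{-S})-v(0_S,x_{-S})]\,dx$. The index $\Psi$ of \cite{kurz2014} is the Shapley value of $\widehat{v}$, and it is the unique index with (E), (S), (NP),
and (AC), see \cite[Theorems 6.1 and 6.2]{kmt}. This domain is convex, which makes our question easy. In contrast to Theorem~\ref{thm_upper}, the midpoint property now needs a regularity
assumption, for the reason familiar from Jensen's functional equation.

\begin{proposition}
  For interval simple games with $n\ge 2$ players, the axioms \textup{(E)}, \textup{(S)}, and \textup{(NP)} characterize $\Psi$ together with \AC{3}, and also together with \textup{(AM)} and \textup{(P)}.
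  They do not characterize it together with \AC{2} and \textup{(P)}, nor together with \textup{(AM)} alone.
\end{proposition}
\begin{proof}
  Under \AC{3}, induction gives $F(\sum\alpha_tu_t)=\sum\alpha_tF(u_t)$ for all convex combinations. Together with \AC{2} this is (AC).

  Assume (E), (P), and (AM). For games $u,v$ and $t\in[0,1]$ put $\rho(t)=F_i(tu+(1-t)v)-tF_i(u)-(1-t)F_i(v)$. This function is bounded and vanishes at $0$ and $1$. By (AM) we have
  $\rho(t)=\frac12\rho(2t)$ for $t\le\frac12$ and $\rho(t)=\frac12\rho(2t-1)$ for $t\ge\frac12$. So $\sup|\rho|\le\frac12\sup|\rho|$. Hence $\rho=0$, which with \AC{2} gives \AC{3}.

  For the negative statements consider the game $v(x)=\theta x_1+(1-\theta)x_2$ with $\theta=1/\sqrt2$, for which $\Psi(v)=(\theta,1-\theta,0,\dots,0)$. The analogue of \eqref{eq_squares} satisfies
  (E), (S), (NP), (P), and \AC{2}, and differs from $\Psi$ at $v$. Using a Hamel basis, choose a $\mathbb{Q}$-linear map $\lambda\colon\mathbb{R}\to\mathbb{R}$ with $\lambda(1)=1$ and $\lambda(\theta)=0$.
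  Then $F_i=\lambda\circ\Psi_i$ satisfies (E), (S), (NP), and (AM), and it also differs from $\Psi$ at $v$.
\end{proof}

\end{document}
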